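# The Worst Root of the Subsampled Score Equation for Binary Regression with Heavy-Tailed Links under Unbounded Design

Claude

*Autonomous unpublished manuscript*

**Abstract:** A subsampling estimator for a generalized linear model (GLM) is usually defined as the solution of a weighted score equation. With a nonnatural link, this equation can have several solutions. We determine how inaccurate the worst one can be when nothing is assumed about the covariates. The setting is correctly specified binary regression with $p$ covariates and a smooth link with polynomial tails, where $n$ points are drawn with probabilities within a constant factor of uniform. For the Student link with $\nu>1$ degrees of freedom, the expected squared Hellinger error of the worst root is $O((p/n)^{1-1/\nu})$, uniformly over designs and parameters. If $p>2\nu+2$ and $n\ge Cp\log p$, local maxima attain this order, although the global maximizer has error $O(p/n)$ up to logarithms. Matching bounds are obtained for the whole class of links. For i.i.d. covariates in a fixed dimension above a link-dependent constant, all roots are consistent under every nondegenerate covariate law and every parameter if and only if the tails of the link are $O(1/t)$. The Cauchit link lies exactly on this boundary.

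**Keywords:** generalized linear models; multiple roots; nonnatural links; subsampling; unbounded covariates

## 1. Introduction

When a data set is too large to fit in full, one can draw a subsample and solve an inverse probability weighted score equation. Ref. [1] develops this method for logistic regression; Ref. [2] extends it to GLMs; and Ref. [3] gives an unconditional theory under measurement constraints. Teng, Tian, Zhang and Fu [4] study the estimator when the link is nonnatural and the covariates are unbounded.

This last combination raises a question about the definition of the estimator. For the logit and probit links the log-likelihood is concave [5,6], so every root is a global maximizer. Concavity fails for the Cauchit link and the other Student links, which are used as robust alternatives [7,8]. A numerical solver then certifies only that it has found some root. How far from the truth can a root be if the covariates are unrestricted?

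Earlier work does not settle this. Ref. [9] shows that a consistent root exists, without controlling the other roots. Ref. [10] shows that outlying observations create false maxima in the Cauchy location model. Ref. [11] bounds the error of all stationary points under restricted strong convexity. The closest results concern binary regression with squared loss and a parameter confined to a ball: Ref. [12] proves uniqueness of the local minimum for sub-Gaussian covariates, and Ref. [13] bounds the risk of all stationary points for bounded covariates. Their constants depend on the radius of the ball and on the scale of the covariates. Ref. [14] shows, for nonsmooth losses, that a benign population risk can have spurious empirical minima. Ref. [15] obtains sharp bounds that are uniform over designs and parameters, but for the concave logistic likelihood. To our knowledge, no such bound is known for all roots of a nonconcave binary likelihood.

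We treat binary responses, smooth links with polynomial tails and nearly uniform sampling, and make three contributions. (1) We bound the error of all roots in $\mathbb R^p$ by a quantity that depends on the design only through the true linear predictors. (2) We find the exact worst-case order of this error, with no logarithmic gap, when $p$ exceeds a link-dependent constant and $n\ge Cp\log p$. (3) In the same dimensions, we characterize the links for which all roots are consistent under every nondegenerate covariate law.

Section 2 fixes the model and the sampling scheme. Section 3 states the results, and Section 4 lists what remains open. The proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Binary GLMs with Heavy-Tailed Links

Given $X_1,\dots,X_N\in\mathbb R^p$, let $Y_1,\dots,Y_N\in\{0,1\}$ be independent with natural parameters $\psi(t_i)$, where $t_i=\beta_0^TX_i$. Thus
$$P(Y_i=1\mid X_1,\dots,X_N)=F(t_i),\qquad F=\frac{e^\psi}{1+e^\psi}.$$
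The log-likelihood of one observation and its derivative in $t$ are
$$\ell(t,y)=y\log F(t)+(1-y)\log(1-F(t)),\qquad \dot\ell(t,y)=(y-F(t))\dot\psi(t).$$
We assume the following.

**(A.1)** $\psi$ is twice continuously differentiable, and for some $A\ge1$ and all $t$,
$$A^{-1}\le(1+|t|)\dot\psi(t)\le A,\qquad (1+|t|)^2|\ddot\psi(t)|\le A.$$

Define the tail function and the tail index by
$$\bar F(t)=\max\{F(-t),1-F(t)\}\quad(t\ge0),\qquad \nu=\limsup_{|t|\to\infty}|t|\dot\psi(t).$$
If $F$ is a Student distribution function with density $f$, then $\dot\psi=f/(F(1-F))$ and $\ddot\psi=\dot\psi\{\dot f/f-(1-2F)\dot\psi\}$. Hence (A.1) holds, $\nu$ is the number of degrees of freedom, and $\bar F(t)\asymp t^{-\nu}$ for $t\ge1$. The Cauchit link is the case $\nu=1$.

Under (A.1), the information weight $\dot\psi^2F(1-F)$ vanishes at infinity. The positive lower bounds on this weight and its factors that are assumed in [4] therefore fail when the linear predictor is unbounded.

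### 2.2. The Subsampled Score Equation and Its Roots

Let $1\le p\le n\le N$. Draw indices $i_1,\dots,i_n$ with replacement, using probabilities $\pi_1,\dots,\pi_N$. The sampling rule that produces these probabilities may use all covariates, all responses and independent randomization, such as a pilot sample. We assume the following.

**(A.2)** For some $\kappa\ge1$, $\kappa^{-1}\le N\pi_i\le\kappa$ for all $i$.

Let $a_i$ be the number of times that unit $i$ is drawn, and put $w_i=1/(N\pi_i)$ and $\xi_i=a_iw_i$. The weighted log-likelihood and the score are
$$L(\beta)=\sum_{i=1}^N\xi_i\ell(\beta^TX_i,Y_i),\qquad s_n(\beta)=\sum_{i=1}^N\xi_i\{Y_i-F(\beta^TX_i)\}\dot\psi(\beta^TX_i)X_i.\tag{1}$$
Up to a factor $N$, the equation $s_n(\beta)=0$ is Equation (6) of [4].

With no conditions on the design, $\beta_0$ need not be identifiable. We therefore measure error by the squared Hellinger distance over the full design,
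$$H^2(\beta)=\frac1N\sum_{i=1}^Nh^2(\beta^TX_i,t_i),$$
where
$$h^2(t,t_0)=\Big(\sqrt{F(t)}-\sqrt{F(t_0)}\Big)^2+\Big(\sqrt{1-F(t)}-\sqrt{1-F(t_0)}\Big)^2.$$
The errors of the worst root and of the worst local maximizer are
$$W_n=\sup\{H^2(\beta):s_n(\beta)=0\},\qquad W_n^{\max}=\sup\{H^2(\beta):\beta\text{ locally maximizes }L\}.$$
Here $\beta$ ranges over $\mathbb R^p$ and $\sup\emptyset=0$, so $W_n^{\max}\le W_n\le2$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\psi$ and $\kappa$ and may change from line to line.

## 3. Main Results

### 3.1. An Error Bound for All Roots

**Theorem 1.** *Assume (A.1) and (A.2). For every deterministic design, every $\beta_0$ and every $T\ge1$,*
$$EW_n\le C\Big\{T\,\frac pn\log\frac{en}p+R(T)\Big\},\qquad R(T)=\frac1N\sum_{i:|t_i|>T}\min(|t_i|,n)\,\bar F(|t_i|).\tag{2}$$

In particular, if the true linear predictors are bounded, all roots have error $O((p/n)\log(en/p))$ in expectation. This holds however large the covariates are in directions orthogonal to $\beta_0$, and it needs no eigenvalue or leverage condition.

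For comparison, the global maximizer needs no control of the $t_i$ at all. Bounds of the following type are classical for the ordinary likelihood [16].

**Proposition 1.** *Assume (A.1) and (A.2). For every deterministic design and every $\beta_0$,*
$$E\sup\{H^2(\beta):L(\beta)\ge L(\beta_0)\}\le C\,\frac pn\log^2\frac{en}p.$$

### 3.2. The Exact Worst-Case Rate over Deterministic Designs

Define
$$\rho(n,p)=\min\Big\{1,\ \max_{1\le t\le n}\ t\min\Big(\frac pn,\bar F(t)\Big)\Big\}.\tag{3}$$

**Theorem 2.** *Assume (A.1), and fix any sampling rule satisfying (A.2).*

*(i) For every deterministic design and every $\beta_0$, $EW_n\le C\rho(n,p)$.*

*(ii) There is $C_1=C_1(\psi,\kappa)$ with the following property. If $p>2\nu+2$ and $N\ge n\ge C_1p\log p$, then some deterministic design and some $\beta_0$ satisfy $EW_n^{\max}\ge c\rho(n,p)$.*

Substituting $\bar F(t)\asymp t^{-\nu}$ in (3) gives an explicit rate.

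**Corollary 1.** *For the Student link with $\nu$ degrees of freedom, under the conditions of Theorem 2(ii),*
$$\sup_{X_1,\dots,X_N,\beta_0}EW_n\ \asymp\sup_{X_1,\dots,X_N,\beta_0}EW_n^{\max}\ \asymp\begin{cases}(p/n)^{1-1/\nu},&\nu>1,\\ 1,&\nu\le1.\end{cases}$$

By Proposition 1, a local maximizer can thus be worse than the global one by a power of $n/p$, for every Student link.

The mechanism is as follows. A unit with true predictor $-\tau$ has the unlikely response $Y=1$ with probability about $\tau^{-\nu}$. Its log-likelihood is almost flat near $\beta_0$, but rises steeply where its fitted predictor crosses zero. This rise can hold a local maximum at squared Hellinger distance of order $\tau/n$. About $p$ such units can act together, and the subsample can contain that many when $n\tau^{-\nu}\asymp p$.

### 3.3. Unconditional Consistency of All Roots under a Fixed Covariate Law

Now let $p$ be fixed and let the pairs $(X_i,Y_i)$ be i.i.d. Call the law of $X$ *nondegenerate* if $P(v^TX\ne0)>0$ for every $v\neq0$.

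**Theorem 3.** *Assume (A.1) and (A.2).*

*(i) Suppose that the law of $X$ is nondegenerate and $E\{|\beta_0^TX|\bar F(|\beta_0^TX|)\}<\infty$. Then, as $n\to\infty$ with $N\ge n$, a root exists with probability tending to one, and*
$$\sup\{\|\beta-\beta_0\|:s_n(\beta)=0\}=o_P(1).$$
*If $\sup_{t\ge0}t\bar F(t)<\infty$, this applies to every nondegenerate law and every $\beta_0$.*

*(ii) Suppose that $\sup_{t\ge0}t\bar F(t)=\infty$ and $p>2\nu+2$. Then there are a nondegenerate law, a vector $\beta_0$, a number $c_*>0$ and a sequence $n_k\to\infty$ with the following property. For $n=n_k$, every $N\ge n$ and every sampling rule satisfying (A.2), with probability at least $c_*$ the function $L$ has a local maximizer $\beta$ with $\|\beta-\beta_0\|\ge c_*$.*

For the Cauchit link, all roots are therefore consistent with no moment condition on the covariates. By Corollary 1, this consistency is not uniform over designs when $p\ge5$. For Student links with $\nu<1$ and $p\ge4$, consistency of all roots can fail even under a fixed law.

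## 4. Conclusions and Future Work

In the model considered here, the tail of the link determines how much accuracy can be lost by accepting an arbitrary root. For Student links with $\nu>1$, in the range of Theorem 2(ii), the worst-case error is $(p/n)^{1-1/\nu}$ instead of roughly $p/n$. The results also hold for the ordinary full-data likelihood equation (Remark A1).

Several questions remain. The lower bounds do not cover $p\le2\nu+2$, where the rate may be smaller, or $n<C_1p\log p$. They show that inaccurate local maxima exist, but not how often a particular algorithm reaches one. It would also be useful to know whether sampling probabilities far from uniform can suppress these maxima, and what replaces (3) for nonbinary responses.

## Appendix A. Technical Details

Write $u=p/n$ and $q=n/N$. The substitution $(x,y,\psi(\cdot))\mapsto(-x,1-y,-\psi(-\cdot))$ preserves the likelihood, (A.1), $\bar F$ and $\nu$. We call it *reflection*. The following facts follow directly from (A.1) and the definitions:
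$$|\dot\ell(t,y)|\le\frac{A}{1+|t|},\qquad|\ddot\ell(t,y)|\le\frac{C}{(1+|t|)^2};\tag{A1}$$
$$(1+t)^AF(-t)\ \text{ and }\ (1+t)^A(1-F(t))\ \text{ are nondecreasing on }[0,\infty);\tag{A2}$$
$$c(1+t)^{-A}\le\bar F(t)\le C(1+t)^{-1/A};\tag{A3}$$
$$\tfrac12|F(t)-F(t_0)|^2\le h^2(t,t_0)\le2|F(t)-F(t_0)|.\tag{A4}$$

As in [11,12], we test the score against $\beta-\beta_0$. A unit with true predictor $t_0$ contributes its weight times
$$g(t,y)=(t-t_0)\dot\psi(t)(y-F(t)).$$
Put $\varepsilon=1/(4A^2)$ and
$$\Phi(x)=x(1+x)^\varepsilon\quad(x\ge0),\qquad\Phi(x)=x(1+|x|)^{-\varepsilon}\quad(x<0).$$
In the next two lemmas, $Y$ is Bernoulli with mean $F(t_0)$. The first says that $g$ keeps a negative mean after its positive values are inflated and its negative values are deflated by a small power.

**Lemma A1.** *For all $t,t_0$, $E\Phi(g(t,Y))\le-h^2(t,t_0)/(8A^2)$.*

**Proof.** By reflection, assume $t>t_0$. Put $P=F(t)$, $P_0=F(t_0)$ and
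$$D=(t-t_0)\dot\psi(t),\qquad\Delta=\psi(t)-\psi(t_0),\qquad v=\frac{t-t_0}{1+|t|}.$$
Then $v/A\le D\le Av$. For $x\in[t_0,t]$ we have $1+|x|\le1+|t|+(t-x)$, so $\Delta\ge A^{-1}\log(1+v)$. Hence $\log(1+D)\le A\log(1+v)\le A^2\Delta$, that is, $(1+D)^{2\varepsilon}\le e^{\Delta/2}$. Since $P_0(1-P)=e^{-\Delta}P(1-P_0)$,
$$\begin{aligned}E\Phi(g(t,Y))&\le DP_0(1-P)(1+D)^\varepsilon-DP(1-P_0)(1+D)^{-\varepsilon}\\&\le-P(1-P_0)\frac D{1+D}(1-e^{-\Delta/2}).\end{aligned}$$
If $v\le1/2$, then $\Delta\le2Av\le2A^2D$. Otherwise $D\ge1/(2A)$. In both cases,
$$\frac D{1+D}\ge\frac{\min(\Delta,1)}{4A^2}\ge\frac{1-e^{-\Delta/2}}{4A^2}.$$
Finally, let $\vartheta\in[0,\pi/2]$ be the angle between $(\sqrt P,\sqrt{1-P})$ and $(\sqrt{P_0},\sqrt{1-P_0})$. Then
$$h^2(t,t_0)=2(1-\cos\vartheta)\le2\sin^2\vartheta=2P(1-P_0)(1-e^{-\Delta/2})^2.$$
The last three displays give the claim. □

**Lemma A2.** *Let $u\le1/3$, $3\le T\le1/u$ and $t_0\in\mathbb R$. There are a partition of $\mathbb R$ into at most $u^{-C}$ intervals, a function $G(t,y)$ that is constant in $t$ on each interval, and a function $Z(y)\ge0$, such that $|G|\le AT$ and, for all $t,y$,*
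$$g(t,y)\le G(t,y)+Cu+Z(y),\qquad E\Phi(G(t,Y))\le-ch^2(t,t_0)+Cu.\tag{A5}$$
*If $|t_0|\le T$, then $Z=0$ and $G(t,y)\le\sup_{t'}g(t',y)$. If $|t_0|>T$, then $G\le0$ and $E\min(Z(Y),n)\le C\min(|t_0|,n)\bar F(|t_0|)$.*

**Proof.** *Case $|t_0|\le T$.* Put $T_1=2u^{-A}$, so that $T_1\ge2T$ and $\bar F(T_1)\le Cu$. By (A1), $|g|\le AT$ and $|\partial_tg|\le CT$. Also $|\partial_th^2|\le C$. Divide $[-T_1,T_1]$ into $\lceil2T_1/u^2\rceil$ equal intervals, and on each let $G$ be the value of $g$ at the midpoint. There, (A5) follows from Lemma A1 and $Tu^2\le u$.

For $t>T_1$ we have $(t-t_0)\dot\psi(t)\in[1/(4A),2A]$. Hence $g(t,1)\le Cu$ and $g(t,0)\le-c_1$, where $c_1=F(0)/(4A)$. Set $G(t,1)=0$ and $G(t,0)=-c_1$. By (A4),
$$E\Phi(G(t,Y))\le-\frac{c_1}2(1-F(t_0))\le-\frac{c_1}4h^2(t,t_0).$$
The interval $t<-T_1$ is treated by reflection. On both outer intervals, $G\le0=g(t_0,y)$.

*Case $|t_0|>T$.* By reflection, assume $t_0<-T$. There are three ranges of $t$.

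- If $t\ge t_0/2$, then $t-t_0\ge(1+|t|)/2$, so $g(t,0)\le-F(t)/(2A)$.
- If $t_0\le t<t_0/2$, then $g(t,0)\le0$, and $F(t)\le2^AF(t_0)$ by (A2).
- If $t<t_0$, then $g(t,0)\le AF(t)\le AF(t_0)$.

Moreover, $g(t,1)\le A|t_0|$ and $h^2(t,t_0)\le2F(t)+2F(t_0)$. Therefore
$$g(t,y)\le-\frac{h^2(t,t_0)}{4A}+Z(y),\qquad Z(0)=CF(t_0),\quad Z(1)=C|t_0|.$$
This $Z$ satisfies the stated bound. Divide $\mathbb R$ into $\lceil u^{-2}\rceil$ intervals on each of which $F$ varies by at most $u^2$. On each interval $I$, $h^2$ varies by at most $4u$. Set $G=-h^2(t_I,t_0)/(4A)$ on $I$, for a fixed $t_I\in I$. Then $\Phi(G)\le G/2$, and (A5) follows. □

For $V\ge3$, we use two choices of a function $\theta$ and a number $\eta\in(0,1)$:
$$\text{(I)}\quad\theta(x)=x,\ \ \eta=\frac{\varepsilon}{3\kappa V};\qquad\qquad\text{(II)}\quad\theta(x)=\min(x,V),\ \ \eta=\frac{\varepsilon\log(1+V)}{3\kappa V}.$$
The larger $\eta$ in (II) removes the logarithm from Theorem 2.

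**Lemma A3.** *Let $0<w\le\kappa$, and let $\xi/w$ be Poisson with mean $q/w$. Under either choice, every number $G$ with $|G|\le V$ satisfies $Ee^{\eta\theta(\xi G)}\le1+\eta q\Phi(G)$.*

**Proof.** Concavity of the logarithm gives
$$3\kappa\eta x\le\varepsilon\log(1+x),\qquad0\le x\le V.\tag{A6}$$
We use the inequality $e^z-1\le ze^z$ and the identity $E[\xi\phi(\xi)]=qE\phi(\tilde\xi)$, where $\tilde\xi=\xi+w$. Note that $E\tilde\xi\le2\kappa$.

If $G<0$, Jensen's inequality and (A6) give
$$Ee^{\eta\xi G}-1\le\eta qG\,Ee^{\eta\tilde\xi G}\le\eta qGe^{-2\kappa\eta|G|}\le\eta q\Phi(G).$$
If $G\ge0$ under (I), then $\eta wG\le1$, and
$$Ee^{\eta\xi G}-1\le\eta qG\exp\{\eta wG+(q/w)(e^{\eta wG}-1)\}\le\eta qGe^{3\kappa\eta G}\le\eta q\Phi(G).$$
If $G\ge0$ under (II), then (A6) and Jensen's inequality give
$$Ee^{\eta\theta(\xi G)}-1\le\eta qG\,E(1+\tilde\xi G)^{\varepsilon/(3\kappa)}\le\eta qG(1+2\kappa G)^{\varepsilon/(3\kappa)}\le\eta q\Phi(G).\qquad\square$$

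The next lemma combines Lemma A3 with two standard devices, a ghost sample [17] and Poissonization [18].

**Lemma A4.** *Let $u\le1/3$. For each $i$, let $G_i(t,y)$ be a nonrandom function with $|G_i|\le V$ that is constant in $t$ on each of at most $u^{-C_0}$ intervals partitioning $\mathbb R$. Suppose that, for some $c_0\in(0,1]$ and all $i,t$,*
$$E\Phi(G_i(t,Y_i))\le-c_0h^2(t,t_i)+C_0u.$$
*Under either choice of $(\theta,\eta)$, the variable*
$$\Xi=\sup_{\beta\in\mathbb R^p}\Big\{\sum_{i=1}^N\theta\big(\xi_iG_i(\beta^TX_i,Y_i)\big)+\frac{c_0}2nH^2(\beta)\Big\}$$
*satisfies $E\Xi_+\le C\eta^{-1}p\log(1/u)$, where $C$ depends only on $C_0$ and $\kappa$.*

**Proof.** Let $\mathcal F_N$ be generated by the data and the $\pi_i$. Given $\mathcal F_N$, the vector $(a_i)$ has the law of independent Poisson$(n\pi_i)$ variables conditioned to sum to $n$. The conditioning event has probability at least $1/(e\sqrt n)$. At the cost of a factor $e\sqrt n$ in $Ee^{\eta\Xi}$, we may therefore take the $a_i$ to be conditionally independent Poisson variables. We generate them by drawing $a_i'\sim\text{Poisson}(\kappa q)$ independently of $\mathcal F_N$, and then $a_i\sim\text{Binomial}(a_i',N\pi_i/\kappa)$.

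Let $f_i(t)\in[0,2]$ be the supremum of $h^2(\cdot,t_i)$ over the interval containing $t$. The hypothesis remains true with $f_i$ in place of $h^2$. Let $\delta_i$ be Bernoulli$(q)$ variables, independent of each other and of everything else. By Jensen's inequality, $Ee^{\eta\Xi}\le Ee^{\eta\Xi'}$, where
$$\Xi'=\sup_\beta\sum_iD_i(\beta^TX_i),\qquad D_i(t)=\theta(\xi_iG_i(t,Y_i))+\frac{c_0}2\delta_if_i(t).$$
The set $J=\{i:a_i'+\delta_i>0\}$ is independent of $\mathcal F_N$. It contains each index independently with a common probability $\lambda\in[q,2\kappa q]$, and $D_i=0$ for $i\notin J$. Hence, for $i\in J$ and fixed $t$, Lemma A3 gives
$$E[e^{\eta D_i(t)}\mid\mathcal F_N,J]\le1+\frac{\{1+\eta q\Phi(G_i(t,Y_i))\}\{1+c_0\eta qf_i(t)\}-1}\lambda.$$
The right side is positive, depends on $\mathcal F_N$ only through $Y_i$, and has mean at most $1+3C_0u$. The $D_i$ are independent given $(\mathcal F_N,J)$, and the $Y_i$ are independent given $J$. For each fixed choice of one interval for every $i\in J$, it follows that
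$$E[e^{\eta\sum_iD_i}\mid J]\le e^{3C_0u|J|}.$$

The choice of intervals induced by $\beta$ is determined by the signs of $M\le|J|u^{-C_0}$ affine functions on $\mathbb R^p$. The standard count for hyperplane arrangements bounds the number of sign vectors in $\{-,0,+\}^M$ by
$$\sum_{j\le p}2^j\binom Mj\le x^{-p}e^{2xM}\qquad(0<x\le1).$$
Take $x=u^{C_0+1}$. Since $Ee^{Cu|J|}\le\exp\{N\lambda(e^{Cu}-1)\}\le e^{C'p}$, we obtain $Ee^{\eta\Xi'}\le u^{-Cp}$. The factor $e\sqrt n$ can be absorbed, because $\log(en)\le p\log(e/u)$. To finish, use $\eta E\Xi_+\le\log(1+Ee^{\eta\Xi})$. □

**Proof of Theorem 1.** Since $W_n\le2$ and $R$ is nonincreasing, we may assume $u\le1/3$ and $3\le T\le1/u$. Apply Lemma A2 with $t_0=t_i$ to obtain $g_i$, $G_i$ and $Z_i=Z_i(Y_i)$. Put $V=AT$ and, for either choice of $(\theta,\eta)$,
$$U=\sum_i\sup_t\{\xi_iG_i(t,Y_i)-\theta(\xi_iG_i(t,Y_i))\}\ge0.$$
At a root, $0=(\beta-\beta_0)^Ts_n(\beta)=\sum_i\xi_ig_i(\beta^TX_i,Y_i)$. As $\sum_i\xi_i\le\kappa n$, (A5) yields
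$$\frac{c_0}2nW_n\le\Xi_++U+Cp+\sum_i\xi_iZ_i.$$
We may replace $Z_i$ by $\kappa\min(Z_i,n)$. Indeed, if a drawn unit has $Z_i>n$, then $\kappa\xi_i\min(Z_i,n)\ge n$, while the left side is at most $n$. Using $E[\xi_i\mid\mathcal F_N]=q$ and Lemma A4, we obtain
$$EW_n\le C\{\eta^{-1}u\log(1/u)+n^{-1}EU+R(T)\}.\tag{A7}$$
Under (I), $U=0$ and $\eta^{-1}\le CT$. This proves (2). □

**Proof of Proposition 1.** Assume $u\le1/3$, and write $P_t(y)=e^{\ell(t,y)}$. Since $\varepsilon\le1/4$, we have $\Phi(x)\le2(e^{x/2}-1)$ for all $x$. For $x\ge0$, this follows from $(1+x)^\varepsilon\le1+x/4$. For $x<0$, use also $1-e^{-z}\le z/(1+z/2)$ for $z\ge0$.

Divide $\mathbb R$ into $\lceil u^{-2}\rceil$ intervals $I$ on which $F$ varies by at most $u^2$. If $P_{t_i}(y)\ge u^2$, set $Z_i(y)=0$ and
$$G_i(t,y)=\log\frac{\sup_{t'\in I}P_{t'}(y)+u^2}{P_{t_i}(y)},\qquad t\in I.$$
Otherwise, set $G_i(t,y)=0$ and $Z_i(y)=-\log P_{t_i}(y)$. Then $\ell(t,y)-\ell(t_i,y)\le G_i(t,y)+Z_i(y)$, with $EZ_i(Y_i)\le Cu$ and $|G_i|\le V=3\log(1/u)$. Moreover,
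$$E\Phi(G_i(t,Y_i))\le2\big(Ee^{G_i(t,Y_i)/2}-1\big)\le-h^2(t,t_i)+Cu.$$
If $L(\beta)\ge L(\beta_0)$, then $nH^2(\beta)/2\le\Xi+\sum_i\xi_iZ_i(Y_i)$ under (I). Lemma A4 completes the proof. □

**Proof of Theorem 2(i).** We may assume $\rho(n,p)<1$. We may also assume $u\le\min(1/3,\bar F(3))$, because otherwise $\rho(n,p)\ge c$. Define $T\ge3$ by $\bar F(T)=u$. If $T\ge1/u$, then $t=1/u$ in (3) would give $\rho(n,p)=1$. So $T<1/u\le n$, and (3) gives
$$Tu\le\rho(n,p),\qquad R(T)\le\max_{T\le t\le n}t\bar F(t)\le\rho(n,p).$$
Apply (A7) under (II). By (A3), $\log(1/u)\le C\log T$, so $\eta^{-1}u\log(1/u)\le CTu$.

It remains to bound $EU$. Only units with $|t_i|\le T$ contribute. For these, put $\Gamma_i=\sup_tg_i(t,Y_i)\ge0$. If $t_i\le0$, then $\Gamma_i\le A$ when $Y_i=0$, and $\Gamma_i\le A(1+|t_i|)$ when $Y_i=1$. The case $t_i>0$ follows by reflection. With $k=\lceil A\rceil$, (A2) gives
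$$E\Gamma_i^k\le C\{1+(1+|t_i|)^k\bar F(|t_i|)\}\le CT^k\bar F(T).$$
Given $\mathcal F_N$, $a_i$ is binomial with mean at most $\kappa q\le\kappa$, so $E[\xi_i^k\mid\mathcal F_N]\le Cq$. Since $(x-V)_+\le x^k/V^{k-1}$ for $x\ge0$, we obtain $EU\le CnT\bar F(T)=CnTu$. □

For the lower bounds, fix an integer $d>2\nu+2$, so that $d\ge3$. The true parameter in $\mathbb R^d$ will be the first coordinate vector $e_1$. Let $\mathbb S$ be the unit sphere of $e_1^\perp$. For $\tau\ge1$ and $0<r\le1/2$, let $Q_{\tau,r}$ be the law of
$$x_z=\tau(z/r-e_1),\qquad z\text{ uniform on }\mathbb S.$$
Each such covariate has true predictor $-\tau$.

Let $Q$ be a law with bounded support that is invariant under orthogonal maps fixing $e_1$. Put $M_Q(\beta)=E\ell(\beta^TX,Y)$, where $X\sim Q$ and $Y$ follows the model with parameter $e_1$. Call $Q$ *$(r,\sigma)$-admissible* if, for some $\gamma\in[1-r,1+r]$, the points $\beta_z=\gamma(e_1+rz)$, $z\in\mathbb S$, satisfy
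$$\beta_z^T\nabla M_Q(\beta_z)=0,\qquad\nabla^2M_Q(\beta_z)\preceq-\sigma I.$$

**Lemma A5.** *Let $Q_0$ be uniform on the unit sphere of $\mathbb R^d$. There are $r_0\in(0,1/2]$ and $\sigma>0$, depending only on $\psi$ and $d$, such that for $r\le r_0$, $z\in\mathbb S$ and $|\gamma-1|\le r$,*
$$\mp(e_1+rz)^T\nabla M_{Q_0}\big((1\pm r)(e_1+rz)\big)\ge2\sigma r,\qquad\nabla^2M_{Q_0}\big(\gamma(e_1+rz)\big)\preceq-2\sigma I.\tag{A8}$$
*In particular, $Q_0$ is $(r,\sigma)$-admissible for all $r\le r_0$.*

**Proof.** We have $\nabla M_{Q_0}(e_1)=0$ and $\nabla^2M_{Q_0}(e_1)=-\Sigma$, where the Fisher information $\Sigma$ is positive definite. By symmetry, $z^T\Sigma e_1=0$. Taylor expansion shows that the first expression in (A8) equals $re_1^T\Sigma e_1+o(r)$. The second inequality follows from continuity of the Hessian. The intermediate value theorem supplies $\gamma$. □

**Lemma A6.** *Let $Q$ be $(r,\sigma)$-admissible. Suppose that the $N$ units are i.i.d. and of three types. Type 0 has probability $\omega_0$ and $X\sim Q$. Type 1 has probability $\omega_1$ and $X\sim Q_{\tau,r}$. For both types, $Y$ follows the model with parameter $e_1$. Units of type 2 are arbitrary. Assume (A.2), let $L^\circ$ be the weighted log-likelihood of the draws of types 0 and 1, and put*
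$$m=n\omega_0,\qquad\mu=n\omega_1F(-\tau).$$
*There are $\mu_0\in(0,1)$, depending only on $\psi,\kappa,d$, and $K\geq1$, depending also on $\sigma$ and the radius of the support of $Q$, with the following property. If*
$$K\le mr^2\le\tau/K\qquad\text{and}\qquad\mu\le\mu_0,$$
*then, with probability at least $\mu_0\mu$, $L^\circ$ has a local maximizer at distance at least $r/4$ from $e_1$.*

**Proof.** *Step 1: the population gradient.* Write $M=M_Q$, and note that $r/2\le\|\beta_z-e_1\|\le3r$. By invariance, $\nabla M(\beta_z)$ lies in the plane spanned by $e_1$ and $z$. It is orthogonal to $\beta_z$, and so is $x_z$. Hence $\nabla M(\beta_z)=-\lambda x_z$ for a scalar $\lambda$, and
$$\lambda\tau=(e_1-\beta_z)^T\nabla M(\beta_z).$$
The right side is nonnegative because $F$ and $\psi$ are increasing. As $\nabla M(e_1)=0$ and the Hessian is bounded, it is at most $C'r^2$, where $C'$ may depend on the support radius. Thus
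$$0\le m\lambda\le C'/K.\tag{A9}$$

*Step 2: the other draws.* Fix a unit $i$ and a draw number $j$. Let $P'$ be the conditional law given that unit $i$ has type 1, $X_i=x_z$ and $Y_i=1$. We do not condition on $i_j$. For a function $\phi$ of one unit, put
$$S(\phi)=\sum_{l\ne j,\ i_l\ne i}w_{i_l}\,\phi(\text{unit }i_l).$$
Conditioning first on the data gives
$$E'S(\phi)=n'E\phi,\qquad\operatorname{Var}'S(\phi)\le\Big(\kappa n+\frac{n^2}N\Big)E\phi^2\le2\kappa nE\phi^2,\tag{A10}$$
where $n'=(n-1)(N-1)/N$. Since $N\ge n\ge K$, we may assume that $N\ge2\kappa$ and that $m'=n'\omega_0$ lies in $[m/2,m]$.

Among the draws appearing in $S$, let $L_0$ be the weighted log-likelihood of those of type 0. Let $L_1$ be that of those of type 1 with response 0. Let $\mathcal E_{ij}$ be the event that all of the following hold:

1. No draw $l\ne j$ selects unit $i$.
2. No draw $l\ne j$ selects another unit of type 1 with response 1.
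3. $L_1(\beta_z)\ge-1$.
4. $\|\nabla L_0(\beta_z)+m'\lambda x_z\|\le\Lambda\sqrt m$.
5. $\nabla^2L_0(\beta)\preceq-(\sigma m/4)I$ whenever $\|\beta-\beta_z\|\le\delta r$.

Put $\chi=e^{-2\kappa}/5$. We choose the constants so that $P'(\mathcal E_{ij})\ge\chi$. Condition 1 has probability at least $(1-\kappa/N)^n\ge5\chi$. Condition 2 fails with probability at most $\kappa\mu$.

For condition 3, fix $\nu'\in(\nu,(d-2)/2)$. The derivative of $\log F$ is at most $\dot\psi$, which is bounded and is at most $\nu'/|t|$ for large $|t|$. Therefore
$$F(-\tau y)\le Cy^{-\nu'}F(-\tau),\qquad0<y\le1.$$
If $z'$ is uniform on $\mathbb S$ and $v=1-z^Tz'$, then $\beta_z^Tx_{z'}=-\gamma\tau v\le-\tau v/2$. The density of $v$ on $(0,2)$ is proportional to $\{v(2-v)\}^{(d-4)/2}$, so $Ev^{-\nu'}<\infty$. Also, $-\ell(t,0)\le CF(t)$ for $t\le0$. Thus $E'[-L_1(\beta_z)]\le C\mu$, with $C$ depending only on $\psi$ and $d$. Choose $\mu_0\le\chi/\kappa$ so small that, by Markov's inequality, conditions 2 and 3 each fail with probability at most $\chi$.

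By (A10) and Chebyshev's inequality, condition 4 fails with probability at most $\chi$ for a large enough $\Lambda$. Similarly, if $K$ is large, then with probability at least $1-\chi$ the total weight in $L_0$ is at most $2m$ and
$$\|\nabla^2L_0(\beta_z)-m'\nabla^2M(\beta_z)\|\le\sigma m/8.$$
Since $\ddot\ell$ is uniformly continuous, these two facts imply condition 5 for a small enough $\delta\le1/4$. The constants $\Lambda$ and $\delta$ depend only on the quantities allowed for $K$. Hence $P'(\mathcal E_{ij})\ge\chi$.

*Step 3: a local maximum.* On $\mathcal E_{ij}\cap\{i_j=i\}$,
$$L^\circ(\beta)=L_0(\beta)+L_1(\beta)+w_i\log F(\beta^Tx_z).$$
Put $\Lambda_1=2+4\Lambda^2/\sigma$, and choose $t_*>0$ such that $\log\{F(0)/F(-t_*)\}>\kappa\Lambda_1$. Consider the compact set
$$\mathcal D=\{\beta:\|\beta-\beta_z\|\le\delta r,\ \beta^Tx_z\ge-t_*\}.$$
For $\beta\in\mathcal D$, write $\varrho=\|\beta-\beta_z\|$. Conditions 4 and 5, together with $\beta_z^Tx_z=0$, give
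$$L_0(\beta)-L_0(\beta_z)\le-m'\lambda\beta^Tx_z+\Lambda\sqrt m\,\varrho-\frac{\sigma m\varrho^2}8\le m\lambda t_*+\frac{4\Lambda^2}\sigma-\frac{\sigma m\varrho^2}{16}.$$
By (A9), $m\lambda t_*\le1$ if $K$ is large. Since $L_1\le0$, condition 3 now yields
$$L^\circ(\beta)-L^\circ(\beta_z)\le\Lambda_1-\frac{\sigma m\varrho^2}{16}+w_i\log\frac{F(\beta^Tx_z)}{F(0)}.$$
The right side is negative when $\beta^Tx_z=-t_*$. It is also negative when $\varrho=\delta r$, provided that $\sigma\delta^2K/16>\Lambda_1-\kappa\log F(0)$. So $L^\circ$ attains its maximum over $\mathcal D$ at an interior point. This point is a local maximizer, at distance at least $r/2-\delta r\ge r/4$ from $e_1$.

*Step 4: summation.* By conditions 1 and 2, the $nN$ events
$$\{\text{unit }i\text{ has type 1},\ Y_i=1\}\cap\mathcal E_{ij}\cap\{i_j=i\}$$
are disjoint. Given $\mathcal F_N$, the index $i_j$ is independent of the other draws and equals $i$ with probability at least $1/(\kappa N)$. Each event therefore has probability at least $\omega_1F(-\tau)\chi/(\kappa N)$. The sum is at least $\chi\mu/\kappa\ge\mu_0\mu$. □

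We need two further facts. First, suppose that the units are i.i.d. and that a set $\mathcal O$ has probability $\omega$. Chernoff's bound and (A.2) give
$$P(\text{fewer than }N\omega/2\text{ units lie in }\mathcal O,\text{ or no draw does})\le2e^{-n\omega/(8\kappa)}.\tag{A11}$$
Second, suppose that for every unit vector $v$ some draw satisfies $(2Y-1)v^TX<0$. Then the weighted log-likelihood tends to $-\infty$ as $\|\beta\|\to\infty$, so it has a global maximizer.

**Proof of Theorem 2(ii).** Let $d$ be the smallest integer above $2\nu+2$. Take $r_0$ and $\sigma$ from Lemma A5, and $\mu_0$ and $K$ from Lemma A6 with $Q=Q_0$.

Let $\tau\in[1,n]$ attain the maximum in (3). The maximized function is strictly increasing as long as $\bar F(t)\ge u$, so $\tau=n$ or $\bar F(\tau)\le u$. Thus $\tau$ exceeds any prescribed constant once $C_1$ is large. By reflection, assume $\bar F(\tau)=F(-\tau)$. Put
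$$B=\min\{\lfloor p/d\rfloor,\lceil n/\tau\rceil\},\qquad m=\frac n{2B},\qquad r^2=\frac\tau{K'm},\qquad K'=\max(K,4/r_0^2).$$
Then $m\ge\tau/4$ and $m\ge C_1\log p$. Hence $r\le r_0$, and $K\le mr^2\le\tau/K$ for large $C_1$.

Divide the first $Bd$ coordinates into $B$ blocks of size $d$. Let $\beta_0$ equal $e_1$ in each block and zero elsewhere. Generate the covariates independently, as follows. Choose a block uniformly. Fill it with a draw from $Q_0$ with probability $1/2$, with a draw from $Q_{\tau,r}$ with probability $\frac12\min\{1,\mu_0/(m\bar F(\tau))\}$, and with zeros otherwise. Set all other coordinates to zero.

Up to a constant, $L$ is then a sum of $B$ functions of separate blocks. Lemma A6 applies to each block, with
$$\mu=\min\{m\bar F(\tau),\mu_0\}.$$
Let $\zeta\in[0,1]$ be the fraction of blocks in which one of the events in Step 4 of its proof occurs. Then $E\zeta\ge\mu_0\mu$.

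In each block, consider the $2d$ sets
$$\{X\text{ is of type 0},\ \|X\mp e_l\|\le1/(2\sqrt d),\ Y=1\},\qquad l=1,\dots,d.$$
Each has probability at least $c/B$. For every unit vector $v\in\mathbb R^d$, we have $v^TX\le-1/(2\sqrt d)$ throughout one of these sets. Let $\mathcal G$ be the event that every set, in every block, contains a draw and at least half its expected number of units. By (A11), for large $C_1$,
$$P(\mathcal G^c)\le4dBe^{-cm}\le e^{-cm/2}\le\mu_0\mu/2.$$
The last step uses $\mu\ge cm^{-A}$, which follows from $\tau\le4m$ and (A3).

On $\mathcal G$, each block function has a global maximizer. Use the local maximizer of Lemma A6 in the $B\zeta$ blocks counted above, and a global maximizer in the others. Together they form a local maximizer of $L$. Each of the $B\zeta$ blocks contains at least $cN/B$ units with $|t_i|\le1$ whose fitted predictor differs from $t_i$ by at least $r/(8\sqrt d)$. By (A4), each such unit has $h^2\ge cr^2$. Thus $W_n^{\max}\ge cr^2\zeta1_{\mathcal G}$, and
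$$E[r^2\zeta1_{\mathcal G}]\ge cr^2\mu\ge c\tau\min\{\bar F(\tau),B/n\}\ge c\min\{\tau\bar F(\tau),\tau u,1\}=c\rho(n,p).$$
This expectation averages over the random design, so some deterministic design satisfies the same lower bound. □

**Proof of Theorem 3.** *(i)* Apply Theorem 1 conditionally on the covariates, and let $n\to\infty$ and then $T\to\infty$. The integrability assumption gives $W_n=o_P(1)$.

Fix $\delta>0$. The function $h^2(t,t_0)$ increases as $t$ moves away from $t_0$. Hence the infimum of $H^2$ over $\|\beta-\beta_0\|\ge\delta$ equals its minimum over the sphere $\|\beta-\beta_0\|=\delta$. The summands are bounded and continuous, so the uniform law of large numbers applies on this sphere. The minimum therefore converges in probability to
$$\min_{\|\beta-\beta_0\|=\delta}Eh^2(\beta^TX,\beta_0^TX),$$
which is positive by nondegeneracy. With probability tending to one, all roots thus lie within distance $\delta$ of $\beta_0$.

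For existence, fix a unit vector $v$. By nondegeneracy, there is a set of pairs $(x,y)$ of positive probability on which $(2y-1)v'^Tx<0$ for all $v'$ in a neighborhood of $v$. Finitely many of these neighborhoods cover the unit sphere. By (A11), the subsample meets all the corresponding sets with probability tending to one. On that event, $L$ has a maximizer.

*(ii)* By reflection, assume $\sup_{t\ge0}tF(-t)=\infty$. Take $d=p$ and $\beta_0=e_1$, and let the constants depend on $p$. With $r_0$ and $\sigma$ from Lemma A5, put
$$r_k=\frac{r_0}2\Big(1+\frac1k\Big),\qquad\delta_k=\frac12\Big(1-\frac{r_{k+1}}{r_k}\Big)>0,\qquad k\ge1.$$
The covariate law will be the normalization of
$$Q_0+\sum_{l\ge1}\alpha_lQ_{\tau_l,r_l},\qquad\alpha_l>0,\quad\sum_l\alpha_l\le1.$$
It is nondegenerate. Let $Q^{(k)}$ be the normalization of $Q_0+\sum_{l<k}\alpha_lQ_{\tau_l,r_l}$.

We first show that $Q^{(k)}$ is $(r_k,\sigma/2)$-admissible if the $\alpha_l$ are small, whatever the $\tau_l$ are. Let $l<k$ and $\beta=\gamma(e_1+r_kz)$ with $\gamma\ge1/2$. Every $x$ in the support of $Q_{\tau_l,r_l}$ satisfies
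$$\beta^Tx\le-\tau_l\delta_l,\qquad\|x\|\le4\tau_l/r_0.$$
By (A1), the gradient and Hessian of $M_{Q_{\tau_l,r_l}}$ at $\beta$ have norm at most $C(r_0\delta_l)^{-2}$. Require $\alpha_l\le c2^{-l}\delta_l^2$, with $c$ so small that the total weighted contribution to both is at most $\sigma r_0/4$. Since $r_k\ge r_0/2$, the two signs in (A8) are preserved. The unnormalized Hessian is at most $-\sigma I$, and the normalizing constant is at most 2. This proves admissibility.

Now choose the sequences inductively. Suppose that $\alpha_1,\dots,\alpha_k$ and $\tau_1,\dots,\tau_{k-1}$ are given. They determine $Q^{(k)}$ and its constant $K_k$ in Lemma A6, while $\mu_0$ does not depend on $k$. Put
$$n_k=\Big\lfloor\frac{\mu_0}{\alpha_kF(-\tau_k)}\Big\rfloor.$$
Because $F(-t)\to0$ and $tF(-t)$ is unbounded, we can choose $\tau_k$ so that
$$\max(k,8K_k/r_0^2)\le n_k\le\tau_k/K_k.$$
For every later index $l>k$, impose the further restriction $\alpha_l\le2^{-l}\mu_0^2/(8\kappa n_k)$. Each $\alpha_l$ is subject to finitely many restrictions, so the induction continues.

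Apply Lemma A6 with $n=n_k$. The components of $Q^{(k)}$ form type 0, the $k$th component is type 1, and the later components form type 2. Then $m\in[n_k/2,n_k]$ and $\mu\in[\mu_0/4,\mu_0]$, so the conditions of the lemma hold. With probability at least $\mu_0^2/4$, $L^\circ$ has a local maximizer at distance at least $r_0/8$ from $\beta_0$. A unit of type 2 is drawn with probability at most $\kappa n_k\sum_{l>k}\alpha_l\le\mu_0^2/8$, and otherwise $L=L^\circ$. The claim follows with $c_*=\min(\mu_0^2,r_0)/8$. □

**Remark A1.** All the results also hold for the ordinary likelihood, where $n=N$ and $\xi_i=1$. Lemma A3 then follows directly from $e^z-1\le ze^z$ and (A6). In Lemma A4, omit Poissonization and take $J=\{1,\dots,n\}$. In Lemma A6, take $j=i$ and $n'=n-1$, and sum over $i$ only. The other steps are unchanged.
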